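# HOW MANY LINEAR PROGRAMS DOES IT TAKE TO GENERATE THE EFFICIENT OUTCOME SET? THE BICRITERIA CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's algorithm OUTSET finds the $E$ efficient edges of the outcome set of a bicriteria linear program over a polytope by solving at most $2E+4$ linear programs. This article determines how far that number can be reduced when the data are real and are reached only through linear programs containing copies of the primal and dual constraints. For deterministic algorithms that must accept any optimal solution from the solver, $2E+3$ copies are necessary in the worst case. Moreover, $E$ rounds are necessary even if each round solves arbitrarily many one-copy programs in parallel. Linking the copies removes the second obstacle. We construct a single linear system, with $8(k+1)$ copies and all other coefficients $0$ or $\pm1$, every solution of which displays the first $\min\{k,E\}$ efficient edges. Hence $O(\log E)$ linear programs with $O(E)$ copies in all suffice, and for that many copies the order $\log E$ is optimal in the same model. The construction extends, with polynomially many copies, to any fixed number of criteria.

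*Key words.* Bicriteria linear programming, efficient outcome set, lower bounds, linear programming duality.

## 1. INTRODUCTION

When two linear criteria are maximized over a polytope, the efficient outcomes form a concave polygonal line in the plane. This line shows a decision maker every available tradeoff. Its number $E$ of edges can be exponential in the size of the problem [14], so methods for generating it are usually compared by the number of linear programs that they solve as a function of $E$.

The standard methods solve a number proportional to $E$; see the survey of Nemesch et al. [15]. The dichotomic method of Eisner and Severance [11] and Aneja and Nair [3] makes $2E+1$ calls to a lexicographic weighted sum solver. The algorithm OUTSET of Benson [5] walks along the line and solves at most $2E+4$ ordinary linear programs. A dual program finds the next edge, and a primal program finds its far endpoint. Related walks are given by Adler and Monteiro [1] and by Bökler et al. [7], who establish polynomial delay and space.

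In OUTSET, the solution of each program becomes a coefficient of the next. The process therefore looks inherently sequential, and writing its programs side by side gives a bilinear system. In this article we ask how many linear programs are really needed. We call a copy of the primal or the dual constraints a *block*, and we allow arbitrary further variables and constraints. There are three conclusions.

First, with one block per program, the optimal worst-case number of programs is exactly $2E+3$. Benson's bound can thus be lowered by one and no further.

Second, parallelism saves only a factor of about two. If each round solves any finite number of one-block programs, then $E$ rounds are necessary in the worst case and $E+2$ suffice.

Third, and in contrast, the entire walk can be written as **one linear feasibility system** with eight blocks per step. The system needs no large penalty, small perturbation or bound on the precision of the data. If an upper bound on $E$ is known, one linear program therefore suffices. If not, $1+\lceil\log_2(E+1)\rceil$ programs with $O(E)$ blocks in all suffice, and every algorithm with $O(E)$ blocks needs $\Omega(\log E)$ programs. With at most $r$ blocks per program, the optimal number of programs has order $1+E/r$.

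The lower bounds concern real data and deterministic algorithms that see the problem only through such programs, with ties broken by the solver. The model is defined in Section 2.

To our knowledge, the linear system and the lower bounds in this model are new. Several earlier ideas are related.

- That every vertex and edge of an unknown polygon must be detected is the basic argument of geometric probing; see Cole and Yap [8] and Dobkin et al. [9]. Theorem 5.1 adapts it to general linear programs.
- Homogenized copies of a polyhedron come from Balas [4]. Freund et al. [12] use free scaling to replace many linear programs by one. Ramana's dual [16] encodes a sequence of facial reductions in one semidefinite program.
- Blanco et al. [6] obtain the efficient extreme points from a semidefinite program based on moment relaxations.
- For rational data, a Boolean computation can be simulated by a linear program [10], but the size of that program grows with the bit length of the data. The size of our system does not depend on the values of the data.

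Section 2 gives notation and the model. Section 3 states the linear system and an algorithm based on it, and Section 4 validates them. Section 5 proves the lower bounds, and Section 6 treats more than two criteria. An example and concluding remarks follow.

## 2. NOTATION AND PRELIMINARIES

Let $X=\{x\in\mathbf R^n\mid Ax=d,\ x\ge0\}$ be nonempty and compact, where $A$ is a real $m\times n$ matrix. For a real $2\times n$ matrix $C$, consider

$$\text{(BX)}\qquad \text{VMAX}:\ Cx,\ \text{ s.t. } x\in X.$$

The outcome set is $Y=\{Cx\mid x\in X\}$. A point $y\in Y$ is *efficient* if no other $y'\in Y$ satisfies $y'\ge y$, and $Y_E$ denotes the set of efficient points. Every nonempty compact convex polygon is an outcome set, since we may take $X$ to be a simplex.

Let $M_i=\max\{y_i\mid y\in Y\}$. List the efficient extreme points as $v^j=(a_j,b_j)$, $j=0,\dots,E$, where

$$a_0=M_1,\qquad b_0<b_1<\dots<b_E=M_2.$$

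The edge $[v^{j-1},v^j]$ lies on a line $y_1+u_jy_2=\gamma_j$. With $u_0=0$ and $\gamma_0=M_1$, we have $u_0<u_1<\dots<u_E$.

Define two cones in $\mathbf R^3$ by

$$K_Y=\{(Cx,\tau)\mid Ax=\tau d,\ x\ge0,\ \tau\ge0\},$$

$$K_Y^*=\{(\lambda,\beta)\mid A^Tq\ge C^T\lambda,\ \langle d,q\rangle\le\beta\ \text{ for some } q\in\mathbf R^m\}.$$

Since $X$ is compact, $K_Y=\{(\tau y,\tau)\mid y\in Y,\ \tau\ge0\}$. By duality, $K_Y^*$ consists of the inequalities $\langle\lambda,y\rangle\le\beta$ that are valid on $Y$. The two cones are dual with respect to the pairing

$$[L,P]=\beta\tau-\langle\lambda,y\rangle,\qquad L=(\lambda,\beta),\quad P=(y,\tau).$$

**Definition 2.1.** A *program with $r$ blocks* is a linear program

$$\max\ \langle g,\zeta\rangle,\quad\text{s.t. } G\zeta\le h,\quad T_i\zeta\in\Gamma_i,\ \ i=1,\dots,r,$$

where each $\Gamma_i$ is $K_Y$ or $K_Y^*$, and $g,G,h,T_i$ are arbitrary real data. A *reply* is an optimal solution with optimal multipliers, a certificate of infeasibility, or a feasible solution with a direction of unboundedness. The internal variables $x$ and $q$ of the blocks are not reported.

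**Definition 2.2.** A *block algorithm* is a deterministic procedure that learns about problem (BX) only from replies to such programs. Each program may depend in any way on earlier replies. The procedure must stop and output $Y_E$ for every problem (BX) and every choice of correct replies.

**Proposition 2.1.** *Some block algorithm solves $2E+3$ programs with one block each. Another uses $E+2$ rounds, each consisting of two one-block programs posed simultaneously.*

*Proof.* Omit Step 1 of OUTSET, which tests whether $Y_E=Y$. The remaining steps compute $M_1$, $M_2$ and $v^0$ by three programs. While $b_{j-1}<M_2$, they find

$$u_j=\max\{u\mid(1,u,a_{j-1}+ub_{j-1})\in K_Y^*\},$$

and then find $v^j$ by maximizing $y_2$ subject to $(y,1)\in K_Y$ and $y_1+u_jy_2=\gamma_j$. These steps are valid whether or not $Y_E=Y$.

For the second statement, consider the sequence of $2E+3$ items consisting of the line $y_1=M_1$, the point $v^0$, the line of the first edge, the point $v^1$, and so on up to the line $y_2=M_2$. The steps above produce one item per program. Exchanging the criteria produces the sequence in reverse. If both walks are run together, they meet at the middle item in round $E+2$. □

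For the construction we use the cones

$$K=K_Y-(\mathbf R^2_+\times\{0\}),\qquad K^*=\{(\lambda,\beta)\in K_Y^*\mid\lambda\ge0\}.$$

Membership in either costs one block, and $[L,P]\ge0$ for all $L\in K^*$, $P\in K$. Put

$$V_j=(a_j,b_j,1),\qquad \ell_j=(1,u_j,\gamma_j),\qquad j=0,\dots,E,$$

and let $V_{-1}=(0,-1,0)$ and $\ell_{E+1}=(0,1,M_2)$. Every $V_j$ lies in $K$ and every $\ell_j$ in $K^*$. Also $[\ell_j,V_{j-1}]=0$ and $[\ell_j,V_j]=0$ whenever these expressions are defined.

Finally, define the linear maps

$$D(\lambda_1,\lambda_2,\beta)=(-\lambda_2,\lambda_1,0),\qquad H(y_1,y_2,\tau)=(0,\tau,y_2).$$

Thus $D$ gives the direction of a line, and $H$ gives the horizontal line through a point. Direct substitution shows that $H(V_E)=\ell_{E+1}$ and that, for $1\le j\le E$,

$$V_j=V_{j-1}+(b_j-b_{j-1})\,D(\ell_j),\tag{1}$$

$$\ell_j=\ell_{j-1}+(u_j-u_{j-1})\,H(V_{j-1}).\tag{2}$$

## 3. THE ALGORITHM UNROLL

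Equations (1) and (2) contain products of unknown step lengths with unknown vectors. These products disappear if we can introduce a variable that ranges freely over the nonnegative multiples of $\ell_j$ or of $V_j$.

Each vector is needed three times, with independent multipliers. Defining it afresh for each use would give a system of exponential size. However, $V_j$ and $\ell_j$ span extreme rays. If a vector on an extreme ray is written as a sum of three members of the cone, then all three lie on that ray. Three blocks therefore provide the three independent multiples.

For $k\ge0$, the system $(\mathrm S_k)$ has a scalar variable $\eta$ and vector variables $P_j^i,L_j^i\in\mathbf R^3$, where $0\le j\le k$ and $i=1,2,3$. We abbreviate

$$P_j=P_j^1+P_j^2+P_j^3=(y^j,\tau_j),\qquad L_j=L_j^1+L_j^2+L_j^3=(\lambda^j,\beta_j).$$

The constraints are

$$P_j^i\in K,\quad L_j^i\in K^*,\qquad 0\le j\le k,\ \ i=1,2,3,\tag{3}$$

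$$\lambda_2^0=0,\quad(\beta_0,\eta,\lambda_1^0)\in K,\quad L_0^2=(\tau_0,0,y_1^0),\tag{4}$$

$$L_j=L_{j-1}^1+H(P_{j-1}^2),\qquad 1\le j\le k,\tag{5}$$

$$P_{j-1}^3+D(L_j)\in K,\qquad 1\le j\le k,\tag{6}$$

$$P_j=P_{j-1}^1+D(L_j^2),\qquad 1\le j\le k,\tag{7}$$

$$L_j^3+H(P_j)\in K^*,\qquad 0\le j\le k,\tag{8}$$

$$\tau_k=1.\tag{9}$$

We call the constraints with index $j$ *stage $j$*, counting (4) in stage $0$. Each stage has four primal and four dual blocks. When the blocks are written out, $(\mathrm S_k)$ has $O((k+1)(m+n))$ variables and constraints. Up to sign, every nonzero coefficient is $1$ or an entry of $A$, $C$ or $d$.

Constraint (5) turns the previous line about the current point, and (6) certifies that it has turned as far as possible. Constraint (7) moves the point along the new line, and (8) certifies that it has moved as far as possible.

**Algorithm UNROLL**

*Step 1.* Set $k=1$.

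*Step 2.* Find any solution of $(\mathrm S_k)$, and set $z^j=y^j/\tau_j$, $j=0,\dots,k$.

*Step 3.* If $z_2^k>z_2^{k-1}$, replace $k$ by $2k$ and go to Step 2.

*Step 4.* Let $t$ be the least index with $z_2^t=z_2^k$. Output the polygonal line through $z^0,\dots,z^t$ and stop.

## 4. CONVERGENCE

We first prove three lemmas.

**Lemma 4.1.** *Let $0\le j\le E$. If a sum of members of $K$ is a multiple of $V_j$, then each summand is a nonnegative multiple of $V_j$. The same holds for $K^*$ and $\ell_j$.*

*Proof.* The functionals $[\ell_j,\cdot\,]$ and $[\ell_{j+1},\cdot\,]$ are nonnegative on $K$ and vanish on the sum. Hence they vanish on each summand. They are linearly independent, so their common kernel is spanned by $V_j$. The multiples are nonnegative because $\tau\ge0$ on $K$. For $K^*$, use $[\,\cdot,V_{j-1}]$, $[\,\cdot,V_j]$ and $\lambda_1\ge0$. □

**Lemma 4.2.** *Let $1\le j\le E$. Suppose that $L=(\lambda,\beta)\in K^*$, that $[L,V_{j-1}]=0$, and that $sV_{j-1}+D(L)\in K$ for some $s$. Then $L=\lambda_1\ell_j$.*

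*Proof.* The vector $L-\lambda_1\ell_j$ has first coordinate zero and pairs to zero with $V_{j-1}$. It therefore equals $\kappa H(V_{j-1})$, where $\kappa=\lambda_2-\lambda_1u_j$. From

$$0\le[L,V_j]=\kappa(b_{j-1}-b_j)$$

we obtain $\kappa\le0$. On the other hand,

$$0\le[\ell_j,\ sV_{j-1}+D(L)]=\kappa.$$

Hence $\kappa=0$. □

**Lemma 4.3.** *Let $0\le j\le E$. Suppose that $P=(y,\tau)\in K$, that $[\ell_j,P]=0$, and that $s\ell_j+H(P)\in K^*$ for some $s$. Then $P=\tau V_j$.*

*Proof.* The vector $P-\tau V_j$ has last coordinate zero and pairs to zero with $\ell_j$. It therefore equals $\kappa D(\ell_j)$, where $\kappa=y_2-\tau b_j$. We have

$$0\le[\ell_{j+1},P]=\kappa\,[\ell_{j+1},D(\ell_j)].$$

The last factor is $u_j-u_{j+1}<0$ if $j<E$, and $-1$ if $j=E$. Thus $\kappa\le0$. Since also $0\le[s\ell_j+H(P),V_j]=\kappa$, we have $\kappa=0$. □

**Theorem 4.1.** *For every problem* (BX) *and every $k\ge0$, the system $(\mathrm S_k)$ is feasible. In every solution, $\tau_j\ge1$ for all $j$, and the points $z^j=y^j/\tau_j$ satisfy*

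$$z^j=v^j\quad\text{for }0\le j\le\min\{k,E\},\qquad z_2^j=M_2\quad\text{for }E\le j\le k.$$

*Proof.* Let $t=\min\{k,E\}$, and consider any solution. By (7), $\tau_j$ is the last coordinate of $P_{j-1}^1$, so $\tau_j\le\tau_{j-1}$. With (9), this gives $\tau_j\ge1$.

We show by induction that, for $j\le t$, each $L_j^i$ is a multiple of $\ell_j$ and each $P_j^i$ is a multiple of $V_j$.

Let $j=0$. Since $L_0\in K^*$ and $\lambda_2^0=0$, we have $\beta_0\ge\lambda_1^0M_1$. The second constraint in (4) gives the reverse inequality. Thus $L_0=\lambda_1^0\ell_0$, and by Lemma 4.1 each $L_0^i$ is a multiple of $\ell_0$. The third constraint in (4) now gives $y_1^0=\tau_0M_1$, that is, $[\ell_0,P_0]=0$. By (8) and Lemma 4.3, $P_0=\tau_0V_0$. Lemma 4.1 then applies to its three parts.

Let $1\le j\le t$, and assume the claim for $j-1$. Since $[H(V_{j-1}),V_{j-1}]=0$, equation (5) gives $[L_j,V_{j-1}]=0$. By (6) and Lemmas 4.2 and 4.1, each $L_j^i$ is a multiple of $\ell_j$. Since $[\ell_j,D(\ell_j)]=0$, equation (7) gives $[\ell_j,P_j]=0$. By (8) and Lemmas 4.3 and 4.1, each $P_j^i$ is a multiple of $V_j$. This completes the induction and shows that $z^j=v^j$ for $j\le t$.

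Next let $E<j\le k$, and assume that $[\ell_{E+1},P_{j-1}]=0$, as is true for $j=E+1$. Then $[\ell_{E+1},P_{j-1}^1]=0$. The second coordinate of $D(L_j^2)$ is nonnegative, so (7) gives $[\ell_{E+1},P_j]\le0$. Equality holds because $P_j\in K$. By induction, $z_2^j=M_2$ for all these $j$.

It remains to construct a solution. For $t\le j\le k$, set

$$P_j^1=V_t,\qquad P_j^2=P_j^3=0,\qquad L_j^1=0,$$

and for $j>t$ also set $L_j^2=L_j^3=0$. Then (9) holds. Stages with $j>t$ exist only if $t=E$, and they are satisfied because $H(V_E)\in K^*$.

Now proceed through $j=t,t-1,\dots,0$. When $j$ is reached, $L_j^1$ has been chosen as a nonnegative multiple of $\ell_j$, and the $P_j^i$ as nonnegative multiples of $V_j$. In particular, $\tau_j$ is known. Set

$$L_j^3=\frac{\tau_j}{u_{j+1}-u_j}\,\ell_j\quad\text{if }j<E,\qquad L_j^3=0\quad\text{if }j=E.$$

By (2) and $H(V_E)=\ell_{E+1}$, the left side of (8) is then a nonnegative multiple of $\ell_{j+1}$, so (8) holds.

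If $j\ge1$, set $L_j^2=\tau_j(b_j-b_{j-1})\ell_j$, and write $L_j=\sigma_j\ell_j$. Then choose

$$L_{j-1}^1=\sigma_j\ell_{j-1},\qquad P_{j-1}^1=\tau_jV_{j-1},$$

$$P_{j-1}^2=\sigma_j(u_j-u_{j-1})V_{j-1},\qquad P_{j-1}^3=\frac{\sigma_j}{b_j-b_{j-1}}V_{j-1}.$$

Equation (2) gives (5), and equation (1) gives (6) and (7).

If $j=0$, set $L_0^2=\tau_0\ell_0$ and $\eta=\lambda_1^0b_0$. Then (4) holds. □

**Remark 4.1.** Let $j\le\min\{k,E\}$. Adding the internal vectors $x$ of the three blocks $P_j^i$ and dividing by $\tau_j$ gives a point $x^j\in X$ with $Cx^j\ge v^j$. Since $v^j$ is efficient, $Cx^j=v^j$. The written-out system therefore also supplies efficient decisions.

**Theorem 4.2.** (a) *UNROLL generates $Y_E$ by solving $1+\lceil\log_2(E+1)\rceil$ linear systems with fewer than $64(E+1)$ blocks in all.*

(b) *For each $r\ge8$, some block algorithm solves at most $\lceil(E+2)/\lfloor r/8\rfloor\rceil$ programs with at most $r$ blocks each.*

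*Proof.* (a) By Theorem 4.1, $z_2^k=z_2^{k-1}$ if and only if $k\ge E+1$. In that case Step 4 finds $t=E$ and outputs $Y_E$. The last value of $k$ is the least power of two that is at least $E+1$. Hence the values of $k$ sum to less than $4(E+1)$, and each system has at most $16k$ blocks.

(b) Process the stages in consecutive groups of $\lfloor r/8\rfloor$, imposing (9) on the last stage of each group. Stop when two consecutive points have the same second coordinate. This happens at stage $E+1$.

A group that starts at stage $j+1$, where $0\le j\le E$, uses the known point $v^j$. In it, require $P_j^1,P_j^2,P_j^3$ to be nonnegative multiples of $V_j$, and $L_j^1$ to be a nonnegative multiple of $(1,0,a_j)$. These requirements need no blocks.

The induction in Theorem 4.1 still applies, because all it needs of $L_j^1$ is $[L_j^1,V_j]=0$. The construction of a solution also applies. For $j<E$, the identity $\ell_{j+1}=(1,0,a_j)+u_{j+1}H(V_j)$ takes the place of (2) in the first stage of the group. □

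## 5. LOWER BOUNDS

We first describe what a reply reveals. Let $\Gamma_i^*$ be the cone dual to $\Gamma_i$, and allow the pairing to be written in either order. Multipliers are vectors $\mu\ge0$ and $R_i\in\Gamma_i^*$. Put

$$\Phi(\xi)=\langle\mu,h-G\xi\rangle+\sum_i[R_i,T_i\xi].$$

By linear programming duality, the three kinds of reply are as follows.

- *Optimal:* a feasible $\zeta$ and multipliers with $\langle g,\xi\rangle+\Phi(\xi)=\langle g,\zeta\rangle$ for all $\xi$.
- *Infeasible:* multipliers with $\Phi(\xi)=-1$ for all $\xi$.
- *Unbounded:* a feasible $\zeta$ and a vector $\delta$ with $G\delta\le0$, $T_i\delta\in\Gamma_i$ for all $i$, and $\langle g,\delta\rangle>0$.

These conditions involve $Y$ only by requiring the vectors $T_i\zeta$, $T_i\delta$, $R_i$ to lie in $K_Y$ or $K_Y^*$. A nonzero vector required to lie in $K_Y$ represents a point of $Y$, which we call a *point of the reply*. A nonzero vector required to lie in $K_Y^*$ is an *inequality of the reply*.

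A reply *fits* a polygon $Y'$ if $Y'$ contains its points and satisfies its inequalities. A reply that fits $Y'$ is also a correct reply when the outcome set is $Y'$.

A block *reveals* a vertex of $Y$ if that vertex is one of its points. It reveals an edge if one of its inequalities holds with equality on that edge. A reply is *lean* if each block reveals at most one vertex or edge in total.

**Lemma 5.1.** *If $Y$ is two-dimensional, then every program has a lean reply.*

*Proof.* Both cones are pointed and three-dimensional. The extreme rays of $K_Y$ correspond to the vertices of $Y$, and those of $K_Y^*$ to its edges. We must show that the vectors of each block can be chosen so that they span at most one extreme ray between them.

In the infeasible case there is only one vector per block.

In the unbounded case, replace $\zeta$ by $\zeta+\delta$. If $T_i(\zeta+\delta)$ spans an extreme ray, then $T_i\delta$ lies on the same ray.

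In the optimal case, describe each $\Gamma_i$ by its facet inequalities, which correspond to the extreme rays of $\Gamma_i^*$. By the theorem of Goldman and Tucker [13], there is an optimal primal-dual pair in which every tight inequality has a positive multiplier. If $T_i\zeta$ spans an extreme ray, then two facet inequalities are tight. Hence $R_i$ is a positive combination of vectors on two distinct extreme rays of $\Gamma_i^*$, and it is not extreme. □

**Theorem 5.1.** *Let $Y$ be two-dimensional with $E$ efficient edges. Given lean replies, every block algorithm uses at least $2E+1$ blocks in all. It uses at least $2E+3$ if each criterion attains its maximum over $Y$ on an edge.*

*Proof.* Consider the finitely many points and inequalities in the replies.

Suppose that an efficient vertex is not revealed. We can cut it off with a line while retaining all the points. The replies fit the resulting polygon, whose efficient set differs from $Y_E$. The algorithm gives the same output for both polygons, which is a contradiction.

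Suppose that an edge with outward normal $\lambda\ge0$ is not revealed. Then all the inequalities are strict at its midpoint, so they hold at a point $y'$ slightly beyond it. The replies fit $Y'=\operatorname{conv}(Y\cup\{y'\})$. Some efficient point of $Y'$ maximizes $\langle\lambda,y\rangle$ over $Y'$, and this point is not in $Y$. We again have a contradiction.

Thus the $E+1$ efficient vertices and $E$ efficient edges are all revealed. Under the additional hypothesis, so are the edges with normals $(1,0)$ and $(0,1)$. Each of these faces needs its own block. □

The additional hypothesis can be met for every $E\ge0$. With Proposition 2.1, this shows that $2E+3$ is the exact worst-case count for one-block programs. With Theorem 4.2(b), it gives the order $1+E/r$ for programs with at most $r$ blocks.

The next result shows that the links between the blocks of $(\mathrm S_k)$ are essential.

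**Theorem 5.2.** *Suppose that a block algorithm works in rounds, posing in each round an arbitrary finite set of one-block programs. For each $E\ge1$, there are a problem* (BX) *with $E$ efficient edges and correct replies for which it needs at least $E$ rounds. This is true even if the algorithm is told $E$.*

*Proof.* Call two-dimensional polygons $Y_\theta$, $0<\theta<1$, a *sliding family* if the following conditions hold.

1. They have the same vertices except for one vertex $z_\theta$, whose neighbors are fixed vertices $v$ and $w$.
2. As $\theta$ increases, $z_\theta$ moves directly away from $w$ at constant speed.
3. The edge $e_\theta=[v,z_\theta]$ is efficient.

An edge is efficient exactly when its outward normal is positive. Hence the members of a sliding family have the same number of efficient edges, but their efficient sets are pairwise different. The quadrilaterals with vertices $(0,0)$, $v=(2,0)$, $z_\theta=(\theta,1)$, $w=(0,1)$ form a sliding family with one efficient edge.

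Suppose that all replies so far fit every member of a sliding family. We will answer the next round so that all replies fit every member of a sliding family with one more efficient edge.

For each $\theta$, choose lean replies for $Y_\theta$ to the programs of the round. Say that a program has *type 1* at $\theta$ if its reply does not reveal $e_\theta$, and *type 2* otherwise. A reply of type 2 does not reveal $z_\theta$, because the program has only one block.

We can therefore choose a rational $\varepsilon\in(0,1)$ such that no point of a type 2 reply lies in the triangle $\Delta_\theta$ with vertices

$$z_\theta,\qquad s_\theta=z_\theta+\varepsilon(v-z_\theta),\qquad z_\theta+\varepsilon(w-z_\theta).$$

The point $s_\theta$ lies in the relative interior of $e_\theta$, so every inequality of a type 1 reply is strict there. Choose a rational $\rho>0$ such that these inequalities hold within distance $\rho$ of $s_\theta$.

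There are only countably many choices of $\varepsilon$, $\rho$ and the list of types. One choice thus occurs for an uncountable set $\Theta$ of parameters. Let $\theta^*\in(0,1)$ be an accumulation point of $\Theta$, and take $\theta_1<\theta_2$ in $\Theta$ close to $\theta^*$. For $z'$ on $[s_{\theta_2},z_{\theta_2}]$ close to $s_{\theta_2}$, put

$$Y'=\operatorname{conv}(Y_{\theta_1}\cup\{z'\}).$$

This is the polygon obtained from $Y_{\theta_2}$ by cutting off the vertex $z_{\theta_2}$ along $[z',z_{\theta_1}]$. If the choices are close enough, then:

- $z'$ is within distance $\rho$ of $s_{\theta_1}$;
- the removed corner lies in $\Delta_{\theta_2}$;
- the new edge is efficient, since its outward normal is close to that of $e_{\theta^*}$.

Give each type 1 program its reply for $\theta_1$. The points of that reply lie in $Y_{\theta_1}\subseteq Y'$, and its inequalities hold on $Y_{\theta_1}$ and at $z'$. It therefore fits $Y'$.

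Give each type 2 program its reply for $\theta_2$. The inequalities of that reply hold on $Y_{\theta_2}\supseteq Y'$, and its points avoid the removed corner. It also fits $Y'$.

The replies of earlier rounds fit $Y'$ because $Y_{\theta_1}\subseteq Y'\subseteq Y_{\theta_2}$.

As $z'$ runs through a short open segment, moving away from $v$, the polygons $Y'$ form a sliding family. In it, $v$ plays the role of $w$, and $z_{\theta_1}$ plays the role of $v$. This is the required family.

After $E-1$ rounds, some of them empty if the algorithm stops early, the replies fit polygons that have $E$ efficient edges and different efficient sets. The algorithm therefore cannot have finished. □

Finally, the logarithm in Theorem 4.2(a) cannot be removed.

**Theorem 5.3.** *Let $c\ge1$. Suppose that a block algorithm always uses at most $c(E+1)$ blocks in all. For every two-dimensional $Y$ with $E$ efficient edges, lean replies force it to solve at least*

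$$\frac{\log(4E+3)}{\log(2c+1)}$$

*programs.*

*Proof.* Let $T$ be the number of programs solved, and let $B_t$ be the number of blocks in the first $t$ of them, where $B_0=0$. Fix $t<T$. The first $t$ replies have at most $2B_t$ points. Let $Y'$ be the convex hull of these points and one arbitrary point of $Y$.

The first $t$ replies fit $Y'$, and $Y'$ has at most $2B_t$ efficient edges. Given these replies, the algorithm poses the same next program for $Y'$ as for $Y$. Therefore $B_{t+1}\le c(2B_t+1)$, and

$$2B_{t+1}+1\le(2c+1)(2B_t+1).$$

By Theorem 5.1, it follows that $4E+3\le2B_T+1\le(2c+1)^T$. □

## 6. MORE THAN TWO CRITERIA

Now let $C$ have $p$ rows. Define blocks and the cone $K\subseteq\mathbf R^{p+1}$ as before. Let $M$ be the maximum of $y_1+\dots+y_p$ over $Y$, which one linear program provides.

**Theorem 6.1.** *Fix $p\ge2$. For each $N$ there is a linear system with a number of blocks polynomial in $N$, whose coefficients outside the blocks depend only on $p$, $N$ and $M$, with the following property. If $Y$ has at most $N$ efficient extreme points, then the system is feasible and every solution displays all of them.*

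*Proof.* The functional $\nu(y,\tau)=(M+1)\tau-\sum_iy_i$ is positive on $K\setminus\{0\}$. The extreme rays of $K$ are spanned by the vectors $(-e_i,0)$, where $e_i$ is a unit vector, and the vectors $(v,1)$, where $v$ is an efficient extreme point of $Y$.

A *flag* is a chain of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_{p+1}=K$ with $\dim F_j=j$. Represent it by extreme vectors $w_1,\dots,w_{p+1}$ such that $\nu(w_i)=1$ and $F_j=K\cap\operatorname{span}(w_1,\dots,w_j)$. There are at most $(N+p)^p$ flags.

For $1\le j\le p$, exactly one face $F_j'\ne F_j$ lies strictly between $F_{j-1}$ and $F_{j+1}$. Call the replacement of $F_j$ by $F_j'$ *move $j$*. As for any polytope, these moves make the flags into a connected $p$-regular graph.

By Aleliunas et al. [2], for fixed $p$ there is a sequence of labels of length polynomial in $s$ that visits every vertex of every connected, edge-labeled $p$-regular graph on $s$ vertices, from any start. Concatenating such sequences for $s\le(N+p)^p$ gives a fixed sequence of polynomially many moves that visits every flag. It suffices to encode each move with a number of blocks bounded in terms of $p$.

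*A move with known $w_i$.* Consider the polyhedron

$$\Pi=\Big\{P\in K\ \Big|\ P=\sum_{i\le j+1}\alpha_iw_i,\ \alpha_{j+1}=1\Big\}.$$

The image of $F_{j+1}$ in the $(\alpha_j,\alpha_{j+1})$-plane is a pointed cone whose extreme rays are the images of $F_j$ and $F_j'$. The first of these is spanned by $(1,0)$. Hence $\alpha_j$ attains its minimum over $\Pi$ exactly on $F_j'\cap\Pi$.

Minimize in turn $\alpha_j$, $\nu(P)$ and the coordinates of $P$. The result is a vertex of $\Pi$, so it is a positive multiple of an extreme vector $w'\in F_j'\setminus F_{j-1}$ with $\nu(w')=1$. Replacing $(w_j,w_{j+1})$ by $(w',w_j)$ represents the new flag.

The optimal set of a program is described by its primal constraints, its dual constraints and equality of the two objective values. This description doubles the number of blocks and, up to sign, introduces no new coefficients. Apply it to the $p+3$ minimizations in turn. Then multiply all constant terms by a new nonnegative variable.

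We obtain a homogeneous system of bounded size whose projection onto $P$ is exactly $\mathbf R_+w'$. Indeed, the original system projects onto one point, so its recession cone projects onto $\{0\}$. Up to sign, each coefficient is a constant depending at most on $M$, or a coordinate of some $w_i$.

*Removing the unknown coefficients.* We maintain a vector variable $W_i$ for each $w_i$, such that the solutions of the system built so far project onto the product of the rays $\mathbf R_+w_i$.

Write $W_i$ as a sum of boundedly many members of $K$. Since $w_i$ is extreme, the summands range independently over its ray. For each scalar variable $\xi$ of the move, use two summands $Q^+,Q^-$ and impose $\nu(Q^+-Q^-)=\xi$. This leaves $\xi$ unrestricted and forces $Q^+-Q^-=\xi w_i$. Every product of $\xi$ with a coordinate of $w_i$ can now be replaced by a linear expression.

Pass one further summand of each retained $W_i$ to the next move. Write the new vector $P$ as a sum of two members of $K$. Pass one on, and impose $\nu=1$ on the other, which then displays $w'$. The projection property is preserved.

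To start, take $w_i=(-e_i,0)$ for $i\le p$, and let $w_{p+1}$ correspond to the lexicographic maximum of $Y$. Its ray is described and displayed in the same way, with no unknown coefficients. Every extreme ray occurs as $F_1$ in some flag, so every efficient extreme point is displayed. □

## 7. ILLUSTRATIVE PROBLEM

Consider the sample problem of [5, Section 5], with its rounded entries read as thirds. Here $E=3$ and

$$v^0=(8/3,-4/3),\quad v^1=(-4/3,8/3),\quad v^2=(-4,4),\quad v^3=(-11/2,9/2),$$

$$\ell_0=(1,0,8/3),\quad \ell_1=(1,1,4/3),\quad \ell_2=(1,2,4),\quad \ell_3=(1,3,8).$$

The shortened OUTSET of Proposition 2.1 solves nine programs. UNROLL solves $(\mathrm S_1)$, $(\mathrm S_2)$ and $(\mathrm S_4)$, and the last of these alone determines $Y_E$.

The proof of Theorem 4.1 gives a solution of $(\mathrm S_4)$ with $P_4^1=V_3$, the other vectors of stage 4 equal to zero, and the following remaining values.

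| $j$ | $P_j^1,P_j^2,P_j^3$ as multiples of $V_j$ | $L_j^1,L_j^2,L_j^3$ as multiples of $\ell_j$ |
|---|---|---|
| 3 | $1,\ 0,\ 0$ | $0,\ 1/2,\ 0$ |
| 2 | $1,\ 1/2,\ 1$ | $1/2,\ 10/3,\ 5/2$ |
| 1 | $5/2,\ 19/3,\ 19/4$ | $19/3,\ 163/3,\ 163/12$ |
| 0 | $163/12,\ 297/4,\ 297/16$ | $297/4,\ 5107/48,\ 5107/48$ |

For instance, equation (7) with $j=2$ reads

$$(-10,10,5/2)=\tfrac52\,(-4/3,8/3,1)+\tfrac{10}{3}\,(-2,1,0).$$

Dividing by $\tau_2=5/2$ gives $z^2=(-4,4)$. Other solutions have other multipliers, but all give the same points $z^0,\dots,z^3$. Since $z_2^4=z_2^3=9/2$, the algorithm stops.

## 8. CONCLUDING REMARKS

In the block model, the count $2E+4$ of OUTSET is within one of optimal as a number of copies of the constraints. As a number of linear programs, it can be reduced to $O(\log E)$, or to one when a bound on $E$ is known, but only by linking the copies.

We do not claim a saving in running time. The multipliers in $(\mathrm S_k)$ can grow rapidly from the last stage to the first, as the example suggests, and the system may be poorly scaled. The lower bounds do not cover algorithms that inspect $A$, $C$ and $d$ directly, rely on a known bound on their precision, or prescribe how the solver breaks ties.

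Two questions remain open. The least number of blocks per edge in a single program lies between $2$ and $8$, and we have not determined it. We also do not know whether, for arbitrary real data, a single program with primal blocks only can generate $Y_E$.
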